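\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Randomized Bregman Direction Methods: Full Acceleration for Every Triangle Scaling Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function of $N$ variables that is smooth, block by block, relative to a reference function. Accelerated Bregman gradient and coordinate methods are guaranteed to reach accuracy $\eps$ after reading $\mathcal{O}(N\eps^{-1/\gamma})$ partial derivatives, where $\gamma$ is the triangle scaling exponent of the reference function. This gives no acceleration for the Shannon and von Neumann entropies ($\gamma=1$), or for Burg's entropy and the log-determinant ($\gamma=0$). We prove that $\tO(N\eps^{-1/2})$ directional derivatives or function values suffice for \emph{every} fixed exponent $\gamma\in\R$, on arbitrary convex domains and with blocks of arbitrary dimension. In particular, entropy-smooth problems, which are known not to admit acceleration in the number of gradients, admit full acceleration in the number of scalar queries. The method follows dense random directions adapted to two local metrics. Its analysis rests on a trace form of triangle scaling that we derive from the slicing theorem for log-concave measures. We also prove that coordinate methods of the usual kind need $\Omega(N\eps^{-1})$ queries for the Shannon entropy.
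\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}
\mathop{\text{minimize}}_{x\in\cX}\; f(x),\qquad \cX=\cX_1\times\cdots\times\cX_n,\label{eq:problem}
\end{align}
where $f$ is convex, each $\cX_i\subseteq\R^{N_i}$ is convex, and $\sum_iN_i=N$. The case $n=1$ is an arbitrary convex domain. The gradient of $f$ need not be Lipschitz-continuous. Instead, its variation in each block is controlled by a known reference function $H$.

Under this \emph{relative smoothness} condition, the Bregman proximal gradient (BPG) method needs $\mathcal{O}(\eps^{-1})$ gradients \cite{BDX,BBT,LFN}. Randomized Bregman coordinate descent (RBCD) needs the same number of passes over the blocks \cite{HR,GLLC}. A central question is whether Nesterov's exponent $1/2$ can be recovered. For general reference functions, Bregman gradient methods cannot recover it \cite{DTAB}. Hanzely, Richt\'arik and Xiao \cite{HRX} therefore introduced the \emph{triangle scaling exponent} $\gamma$ of $H$, together with a method (ABPG) of complexity $\mathcal{O}(\eps^{-1/\gamma})$. Gao, Lu, Liu and Chu \cite{GLLC} gave a coordinate version (ARBCD) under a condition that implies triangle scaling.

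Unfortunately, the reference functions that motivate the theory have $\gamma\le1$. The experiments in \cite{HRX,GLLC} nevertheless use the value $2$, and they show acceleration. Adaptive methods \cite{HRX,Sci,YTT} can exploit such favorable behavior along a trajectory. In the worst case, however, Aguirre and Ostrovskii \cite{AO} proved that no deterministic method using full gradients is accelerated for the Shannon or von Neumann entropy in high dimension.

The coordinate viewpoint of \cite{GLLC} suggests a finer question, because it charges for each number returned by the oracle. A gradient consists of $N$ numbers read at one point. Can a method do better by reading them at different points? We show that it can, and that in this cost model the exponent $\gamma$ affects only logarithmic factors. Table~\ref{tab:summary} compares the bounds. Cutting-plane methods use $\tO(N^2)$ scalars, so the regime of interest is $\eps\gg N^{-2}$.

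\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Query & Reference function & Scalars read\\ \hline
\cite{BDX,BBT,LFN} & gradient & arbitrary & $\mathcal{O}(N\eps^{-1})$\\
\cite{HR,GLLC} & partial gradient & block separable & $\mathcal{O}(N\eps^{-1})$\\
\cite{HRX} & gradient & exponent $\gamma>0$ & $\mathcal{O}(N\eps^{-1/\gamma})$\\
\cite{GLLC} & partial gradient & exponent $\gamma>0$ & $\mathcal{O}(N\eps^{-1/\gamma})$\\
\cite{Nes12,NS} & coordinate or direction & Euclidean & $\mathcal{O}(N\eps^{-1/2})$\\
\textbf{Theorem~\ref{thm:main}} & direction or value & any exponent $\gamma\in\R$ & $\tO(N\eps^{-1/2})$\\ \hline
\cite{AO} & gradient (deterministic) & entropy & $\Omega(N\eps^{-1})$\\
\textbf{Theorem~\ref{thm:lower}} & coordinate (zero-respecting) & entropy & $\Omega(N\eps^{-1})$\\ \hline
\end{tabular}
\caption{Number of scalars read from the oracle. The lower bounds hold for $N$ at least of order $\eps^{-2}$.}
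\label{tab:summary}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We show that every reference function with a triangle scaling exponent is dominated, up to logarithmic factors, by a regularized one. For the regularized function, the \emph{sum} of the ratios between the local scales at two points is at most linear in their Bregman distance.
\item We give an \emph{accelerated randomized Bregman direction} (ARBD) method whose cost is governed by this sum. It uses $\tO(N\sqrt{R/\eps})$ queries for $\eps\le R$, where $R$ bounds the initial Bregman distance to a solution. No strong convexity of $H$, boundedness of $\cX$, or separability inside a block is required.
\item We show that RBCD and ARBCD cannot achieve such a bound, whatever their stepsizes and sampling rules.
\end{enumerate}

Several ingredients come from earlier work. Accelerated Bregman dynamics in continuous time, and their Lyapunov functions, are due to \cite{KBB,WWJ,WRJ}. We discretize them by linear coupling \cite{AZO}, with weights analogous to the square-root sampling of \cite{AQRY}. Random directions in normed settings are analyzed in \cite{NS,DGG}, and their dependence on the trace of the Hessian is exploited in \cite{YYFL}. Our regularization is a weighted form of the entropic barrier \cite{BE}; see also \cite{GLLST}. The two deep geometric results that we use are due to Klartag and Lehec \cite{KL} and to Bizeul and Klartag \cite{BK}. Lower bounds for function-value oracles are studied in \cite{Dorn}.

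\section{Preliminaries}
\textbf{Notation}. The Bregman distance of a differentiable function $\psi$ is $D_\psi(u,x)=\psi(u)-\psi(x)-\inn{\nabla\psi(x)}{u-x}$. We write $x_i$ for the $i$-th block of $x$ and, when convenient, pad it with zeros. Relative entropy and differential entropy are denoted by $\KL$ and $\Ent$. The letters $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change from line to line.

\textbf{Problem Formulation}. The sets $\cX_i$ are open and convex. A closed feasible set is replaced by its relative interior, and the infimum need not be attained. Each $h_i\in C^2(\cX_i)$ has a positive definite Hessian, and $H(x)=\sum_iL_ih_i(x_i)$ with $L_i>0$.

\begin{assump}[Block relative smoothness]\label{as:smooth}
The function $f$ is convex and differentiable on $\cX$, $f^*=\inf_\cX f>-\infty$, and $D_f(x',x)\le D_H(x',x)$ whenever $x,x'\in\cX$ differ in only one block.
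\end{assump}

\begin{assump}[Triangle scaling]\label{as:tsp}
There is a real number $\gamma\le2$ such that, for all $i$, all $u,v,w\in\cX_i$ and all $t\in(0,1]$,
\begin{align*}
D_{h_i}\big((1-t)u+tv,\,(1-t)u+tw\big)\le t^\gamma D_{h_i}(v,w).
\end{align*}
\end{assump}

This is the condition of \cite{HRX}, except that we allow $\gamma\le0$. By letting $v\to w$ in one direction, and integrating in the other, it is equivalent to
\begin{align}
\nabla^2h_i\big((1-t)u+tw\big)\preceq t^{\gamma-2}\,\nabla^2h_i(w).\label{eq:hess}
\end{align}
It holds with $\gamma=1$ for jointly convex Bregman distances, including those of the Shannon and von Neumann entropies. It holds with $\gamma=0$ for $-\log x$ and $-\log\det X$, and with $\gamma=-q$ for $x^{-q}$, $q>0$. It is preserved by sums (with the smallest exponent), by affine substitutions, and by restriction to convex subsets. Thus it also covers the logarithmic barriers of polytopes and spectrahedra.

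A \emph{query} returns a directional derivative $\inn{\nabla f(x)}{v}$ or a value $f(x)$, at a point $x\in\cX$. Either type alone will suffice. The set $\cX$ and the function $H$ are known, and computations with them are not charged.

\textbf{Known Results}. We use the following facts. All log-concave distributions below have densities, and their marginals are again log-concave.
\begin{itemize}
\item[(F1)] A \emph{gauge} is a finite, nonnegative, positively homogeneous convex function. Let $Y$ be a centered log-concave vector in $\R^k$, and let $G$ be a centered Gaussian vector with the same covariance. For every gauge $J$, the numbers $\E J(Y)$ and $\E J(G)$ are within a factor $C\log(2k)$ of each other \cite[Corollary~1.6]{BK}. One of the two inequalities goes back to \cite{EL}. The case $k=1$ follows by appending an independent coordinate.
\item[(F2)] A log-concave probability measure $\nu$ on $\R^k$ satisfies $\Ent(\nu)\ge\frac12\log\det\Cov(\nu)-Ck$. This is the slicing theorem \cite[Eq.~(6)]{KL}, which builds on \cite{Guan}.
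\item[(F3)] A real log-concave variable $Z$ of variance $s^2$ satisfies $|\E(Z-\E Z)^3|\le2s^3$ \cite{BE}, and its density is at most $1/s$ \cite[Lemma~5.5]{LV}.
\item[(F4)] A density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U\succeq Q\succ0$, has covariance at most $Q^{-1}$ \cite{BL}.
\item[(F5)] Call a closed convex function $\psi$ with open domain \emph{self-concordant} if $\nabla^2\psi\succ0$ and $|D^3\psi[q,q,q]|\le2(D^2\psi[q,q])^{3/2}$. Its conjugate is then self-concordant as well. Put $t=\inn{\nabla^2\psi(x)q}{q}^{1/2}$. If $t\le1/2$, then $x+q$ is in the domain and
\begin{align}
\nabla^2\psi(x+q)\preceq4\nabla^2\psi(x),\qquad D_\psi(x+q,x)\le t^2.\label{eq:sc-up}
\end{align}
Whenever $x+q$ is in the domain, $D_\psi(x+q,x)\ge t-\log(1+t)$, and hence
\begin{align}
t\le1+2D_\psi(x+q,x).\label{eq:sc-low}
\end{align}
See \cite[Section~5.1]{NesBook}.
\item[(F6)] Let $Z$ be a linear combination of independent uniform signs, with $\E Z^2=\sigma^2>0$. Then $\E|Z|\ge\sigma/2$ (Khintchine) and $\Pr(|Z|>t)\le2e^{-t^2/(2\sigma^2)}$ (Hoeffding). The root mean square of $m$ independent copies of $Z$ lies in $[\sigma/2,2\sigma]$ with probability at least $1-2e^{-m/24}$ \cite{Ach}.
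\end{itemize}

\section{A Regularized Reference Function}
In this section, we construct the geometry in which the method runs. All proofs are given in the Appendix. Fix $x^0\in\cX$ and $R>0$. Let $\mu$ be the probability measure on $\cX$ with density proportional to $e^{-V}$, where $V=\frac NRD_H(\cdot,x^0)$. Denote its mean by $x^c$, and define
\begin{align*}
\Lambda(p)=\log\int e^{\inn pw}\,d\mu(w),\qquad \phi(x)=\sup_p\,\{\inn px-\Lambda(p)\}.
\end{align*}

\begin{lemma}\label{lem:phi}
\textup{(i)} The functions $\Lambda$ and $\phi$ are sums of self-concordant functions of the individual blocks. The domain of $\phi$ is $\cX$, and $\phi\ge0=\phi(x^c)$. For $x\in\cX$, the probability measure $d\mu_x\propto e^{\inn{\nabla\phi(x)}{w}}d\mu(w)$ is log-concave, has mean $x$, and satisfies
\begin{align*}
\Cov(\mu_x)=\nabla^2\phi(x)^{-1},\qquad \KL(\mu_z\|\mu_x)=D_\phi(z,x).
\end{align*}
\textup{(ii)} We have $D_H(x^c,x^0)\le R$. If $u\in\cX$, $D_H(u,x^0)\le R$ and $\eta\in(0,1)$, then
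\begin{align*}
\phi\big((1-\eta)u+\eta x^c\big)\le N\log(e/\eta).
\end{align*}
\end{lemma}

Thus $\frac RN\phi$ is of order $R$ near a solution, up to a logarithm. The next lemma shows that it also has enough curvature to replace $H$. This is the only place where Assumption~\ref{as:tsp} is used.

\begin{lemma}\label{lem:dom}
Let $\bar N=\max_iN_i$ and $B=48\,(C_1\log(2\bar N))^{4-2\gamma}$. Under Assumption~\ref{as:tsp},
\begin{align*}
\nabla^2H(x)\preceq\frac{BR}{N}\,\nabla^2\phi(x),\qquad\forall x\in\cX.
\end{align*}
\end{lemma}

From now on $\norm q_y=\inn{\nabla^2\phi(y)q}{q}^{1/2}$, and $\norm\cdot_y^*$ is the dual norm. Given $y,z\in\cX$, choose a basis $e_1,\dots,e_N$ that is orthonormal for $\nabla^2\phi(y)$ and orthogonal for $\nabla^2\phi(z)$, with each $e_j$ contained in one block. Let $e_1^*,\dots,e_N^*$ be the dual basis, and put
\begin{align}
\rho_j=\frac1{\norm{e_j}_z},\qquad S(y,z)=\sum_{j=1}^N(1+\rho_j),\qquad W(y,z)=S(y,z)+D_\phi(z,y).\label{eq:S}
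\end{align}
The numbers $\rho_j^2$ are the eigenvalues of $\nabla^2\phi(y)\nabla^2\phi(z)^{-1}$, so $S$ and $W$ are continuous. The analysis of a full gradient step has to control $\max_j\rho_j$. For a random direction, the sum is enough.

\begin{lemma}[Trace scaling]\label{lem:trace}
Order the basis so that $\rho_1\ge\dots\ge\rho_N$. Then $\rho_k\le C\,(1+D_\phi(z,y)/k)$ for every $k$. Consequently,
\begin{align*}
W(y,z)\le C_2\big(N+D_\phi(z,y)\log(eN)\big),\qquad\forall y,z\in\cX.
\end{align*}
\end{lemma}

The linear dependence on $D_\phi(z,y)$ is essential, because the accelerated dynamics dissipate exactly this quantity.

\section{Accelerated Randomized Bregman Direction Method}
The method takes as input $x^0$, $R$, the accuracy $\eps$, and a number $\Delta\ge\max\{\eps,f(x^c)-f^*\}$. By Lemma~\ref{lem:phi}, any bound on $f-f^*$ over the ball $\{D_H(\cdot,x^0)\le R\}$ bounds $f(x^c)-f^*$. Set
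\begin{align*}
\ell=\log\frac{100e\Delta}{\eps},\qquad a_0=\frac{N\ell^2}{\Delta},\qquad \bar a=\frac{100N\ell^2}{\eps},\qquad \kappa=2+\frac{2\bar aBR}{N}.
\end{align*}
For a sufficiently large constant $C_3$, let $m$ be the least positive integer such that
\begin{align*}
K=\big\lceil C_3\sqrt{\kappa m}\,N\ell^2\log(eN)\big\rceil\quad\text{satisfies}\quad 20Ke^{-m/24}\le1,
\end{align*}
and put $\alpha=1/(64\sqrt m)$.

The state consists of a point $x$, a dual vector $p$ and a weight $a$. We write
\begin{align*}
z=\nabla\Lambda(p),\qquad P=a(f-f^*)+\phi.
\end{align*}
An iteration chooses a point $y$ between $x$ and $z$, and probes $g=\nabla P(y)$. With the notation of \eqref{eq:S} and independent uniform signs $\xi_j$, a \emph{probe} consists of
\begin{align*}
v=\sum_j\xi_j\sqrt{1+\rho_j}\;e_j,\qquad v^*=\sum_j\frac{\xi_j}{\sqrt{1+\rho_j}}\;e_j^*,\qquad Z=\inn gv.
\end{align*}
Abbreviating $S=S(y,z)$, we have
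\begin{align}
\norm v_y^2=S,\qquad(\norm{v^*}_z^*)^2=\sum_j\frac{\rho_j^2}{1+\rho_j}\le S,\qquad\E[Zv^*]=g.\label{eq:probe}
\end{align}
Let $\tau=\sqrt{\kappa S}$ and $\iota=e^{-m}\tau$. The method only needs an answer $\tilde Z$ with $|\tilde Z-Z|\le\iota$. One directional derivative of $f$ gives $Z$ exactly. With function values, we use
\begin{align}
\tilde Z=a\,\frac{f(y+tv)-f(y)}{t}+\inn{\nabla\phi(y)}{v},\qquad t=\frac{e^{-m}}{n\tau}.\label{eq:fd}
\end{align}
Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$, and let $\sgn0=1$. The method is given as Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Accelerated Randomized Bregman Direction (ARBD) method.}
\label{alg}
Initialize $x=x^c$, $p=0$, $a=a_0$.\\
\While{$a<\bar a$ and fewer than $K$ iterations have been made}{
1) Let $z=\nabla\Lambda(p)$. Find the least $\theta>0$ for which $y=\frac{x+\theta z}{1+\theta}$ satisfies $\theta\,W(y,z)=\alpha/\sqrt\kappa$.\\
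2) Make $m$ independent probes, and put $\hat\sigma=\max\big\{0,\,(\frac1m\sum_l\tilde Z_l^2)^{1/2}-\iota\big\}$ and $s=\min\{\hat\sigma,\tau\}$.\\
3) Make a fresh probe $(v,v^*,\tilde Z)$, and put $d=-\frac{s}{16\tau^2}\sgn(\tilde Z)\,v$.\\
4) If $\hat\sigma>\tau$, take a \emph{descent step}: $x\leftarrow x+d/2$.\\
5) Otherwise take a \emph{momentum step}, with $M=\tau/(4\alpha)$:\\
\qquad$x\leftarrow y+d,\qquad p\leftarrow p-\theta\big([\tilde Z]_M\,v^*+p-\nabla\phi(y)\big),\qquad a\leftarrow(1+\theta)a$.
}
\Return{$x$}
\end{algorithm}

Since $W$ is continuous and at least $1$, Step 1 has a solution $\theta\le\alpha$. Finding it requires no queries. Step 2 estimates $\sigma=(\E Z^2)^{1/2}$, so that momentum is used only when the dual step is small.

\section{Convergence Analysis of ARBD}
Assumptions~\ref{as:smooth} and \ref{as:tsp} hold throughout this section. We first fix one iteration and record the local behavior of $P$.

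\begin{lemma}\label{lem:local}
\textup{(i)} If $\sum_i\norm{q_i}_y\le1/2$, then $D_P(y+q,y)\le\kappa\big(\sum_i\norm{q_i}_y\big)^2$.

\textup{(ii)} If $|\lambda|\sqrt S\le1/2$, then $\E D_P(y+\lambda v,y)\le\lambda^2\tau^2$.

\textup{(iii)} The answer \eqref{eq:fd} is well defined and satisfies $|\tilde Z-Z|\le\iota$.
\end{lemma}

Call the iteration \emph{accurate} if the root mean square of the exact numbers $Z_l$ in Step 2 lies in $[\sigma/2,2\sigma]$. By (F6), this fails with conditional probability at most $2e^{-m/24}$. In an accurate iteration, the triangle inequality gives
\begin{align}
s\le\hat\sigma\le2\sigma,\qquad\sigma\le2\hat\sigma+4\iota.\label{eq:acc}
\end{align}
In the next two lemmas the iteration is accurate, and $\E$ is the expectation over the fresh probe of Step 3.

\begin{lemma}\label{lem:descent}
We have $y+d\in\cX$ and
\begin{align*}
\E P(y+d)\le P(y)-\frac{s^2}{128\tau^2}+\frac{e^{-m}}8.
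\end{align*}
\end{lemma}

For a fixed $u\in\cX$, consider the nonnegative potential
\begin{align*}
\Phi=a\big(f(x)-f^*\big)+\phi(x)+D_\phi(u,z),
\end{align*}
and let $\Phi^+$ be its value after the iteration.

\begin{lemma}\label{lem:key}
The updated $x$ and $p$ belong to the domains of $\phi$ and $\Lambda$, respectively. A descent step satisfies
\begin{align}
\E\Phi^+\le\Phi-\tfrac1{512}+e^{-m},\label{eq:null}
\end{align}
and a momentum step satisfies
\begin{align}
\E\Phi^+\le\Phi+\theta\big(P(u)+1\big)-\tfrac12\theta D_\phi(z,y)+e^{-m}(1+\Phi).\label{eq:mom}
\end{align}
\end{lemma}

Each momentum step adds $\alpha/\sqrt\kappa$ to $\sum\theta W$. Lemma~\ref{lem:trace} bounds this sum in terms of $\sum\theta$ and $\sum\theta D_\phi(z,y)$. The first is logarithmic, and the second is controlled by \eqref{eq:mom}. This yields the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth} and \ref{as:tsp} hold, and some $u\in\cX$ satisfies $D_H(u,x^0)\le R$ and $f(u)\le f^*+\eps/100$. With probability at least $3/4$, Algorithm~\ref{alg} returns $x\in\cX$ with $f(x)-f^*\le\eps$. It uses at most
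\begin{align*}
C\,N\left(1+\sqrt{\frac{BR}{\eps}}\right)\log^{11/2}\frac{2BN(R+\Delta)}{\eps}
\end{align*}
directional derivatives, or that many function values, where $B=48\,(C_1\log(2\bar N))^{4-2\gamma}$.
\end{theorem}

For fixed $\gamma$, the factor $B$ is polylogarithmic in the largest block dimension. It is a constant for scalar blocks, as in the Poisson and relative-entropy models of \cite{GLLC}. The theorem also applies to both classes for which \cite{AO} rules out acceleration.

\begin{corollary}\label{cor:entropy}
Let $f$ be convex, differentiable and $L$-smooth relative to the negative entropy on the relative interior of the simplex in $\R^k$, $k\ge2$, and let $\eps\le L$. Then $\tO(k\sqrt{L/\eps})$ queries suffice to find an $\eps$-solution with probability $3/4$. For the von Neumann entropy on $k\times k$ density matrices, $\tO(k^2\sqrt{L/\eps})$ queries suffice. The hidden factors are polylogarithmic in $k$, $L/\eps$ and $\Delta/\eps$, where $\Delta\ge\eps$ bounds the optimality gap at the barycenter.
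\end{corollary}

By comparison, for $k\ge8(T+1)^2+T$, every deterministic method that reads $T$ values and full gradients has worst-case error above $L/(4(T+1))$ on the simplex \cite[Theorem~5]{AO}. With the same number of scalars, up to logarithms, Corollary~\ref{cor:entropy} attains error $L/T^2$.

\begin{remark}[Composite objectives]
The problem $F=f+\sum_ir_i(x_i)$ of \cite{GLLC}, with known finite convex functions $r_i$ on $\cX_i$, reduces to \eqref{eq:problem}. Suppose $D_H(u,x^0)\le R$ and $F(u)<\inf F+\eps/100$, and let $\Gamma>\max_i|r_i(u_i)-r_i(x_i^0)|$. Minimize $f(x)+\sum_it_i$ over the blocks $\{(x_i,t_i):t_i>r_i(x_i)\}$. Use the initial values $t_i^0=r_i(x_i^0)+\Gamma$ and the reference function $H(x)+\frac{R}{4n\Gamma^2}\sum_it_i^2$. Both assumptions are preserved. Taking $t_i$ slightly above $r_i(u_i)$ shows that Theorem~\ref{thm:main} applies with radius $2R$ and dimension at most $2N$. The number $\Gamma$ affects the bound only through $\Delta$.
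\end{remark}

\section{Limits of Coordinate Directions}
We now show that the usual coordinate methods cannot attain Theorem~\ref{thm:main}. Consider a possibly randomized method that accesses $f$ through single partial derivatives. Following the terminology of \cite{CDHS}, call it \emph{zero-respecting} if its query points and output keep $x_j=x_j^0$ until a nonzero value of $\partial_jf$ has been returned. RBCD and ARBCD with scalar blocks have this property for all stepsizes and all choices of the parameter $\gamma$. They retain it under any sampling rule based on earlier answers.

\begin{theorem}\label{thm:lower}
Let $T\ge1$ be an integer and $N\ge10T^2$. Let $\cX=(0,1/T)^N$, $H(x)=\sum_jx_j\log x_j$, and $x^0=(1/N,\dots,1/N)$. For every zero-respecting method that makes at most $NT/8$ queries, there is a function $f$ such that:
\begin{itemize}
\item[(i)] the hypotheses of Theorem~\ref{thm:main} hold for every $\eps\in(0,1]$, with $n=N$, $\gamma=1$, $R=\log N$ and $\Delta=1$;
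\item[(ii)] with probability at least $1/3$, the output satisfies $f(x)-f^*\ge1/(24T)$.
\end{itemize}
\end{theorem}

The instance is a smoothed maximum of shifted coordinates, in the manner of \cite{GN,AO}. For $\eps=1/(25T)$, zero-respecting methods need $\Omega(N/\eps)$ queries, whereas ARBD needs $\tO(N/\sqrt\eps)$.

\section{Conclusion}
When cost is measured in scalar queries, any triangle scaling exponent is enough for the accelerated complexity $\tO(N\eps^{-1/2})$. Up to logarithms, this is the classical bound for Euclidean smoothness. The result concerns queries and not arithmetic. Each direction is dense, and evaluating $\phi$ requires one-dimensional integrals for scalar blocks and log-concave integrals for general blocks. We have not proved a matching lower bound for unrestricted randomized methods. We also do not know whether Assumption~\ref{as:tsp} can be removed.

\appendix

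\subsection{Proof of Lemma~\ref{lem:phi}}
\begin{proof}
(i) The convex function $V$ vanishes at $x^0$ and is positive on a small sphere around it. It therefore grows at least linearly, so $\mu$ is well defined and $\E_\mu V<\infty$. The measure $\mu$ is a product over the blocks, and we may argue in each block separately.

An integrable log-concave function with positive integral decays exponentially. Hence the domain of the closed convex function $\Lambda$ is open. By the standard theory of exponential families \cite[Theorem~3.6]{Brown}, $\nabla\Lambda$ maps this domain bijectively onto $\cX$, with inverse $\nabla\phi$. The first three derivatives of $\Lambda$ are the mean, covariance and third central moment of the tilted measure, which is log-concave. Thus $\Lambda$ is self-concordant by (F3), and so is $\phi$ by (F5).

The identities $\Lambda(0)=0$ and $\nabla\Lambda(0)=x^c$ give $\phi\ge0=\phi(x^c)$. With $p=\nabla\phi(z)$ and $q=\nabla\phi(x)$, we have
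\begin{align}
\KL(\mu_z\|\mu_x)=\inn{p-q}{z}-\Lambda(p)+\Lambda(q)=D_\Lambda(q,p)=D_\phi(z,x).\label{eq:dual}
\end{align}

(ii) Let $Y\sim\mu$, and let $\nu$ be the law of $Y'=(1-\eta)u+\eta Y$. Jensen's inequality gives $\inn p{\E Y'}-\Lambda(p)\le\KL(\nu\|\mu)$ for every $p$. A change of variables and the convexity of $V$ then give
\begin{align*}
0\le\phi(\E Y')\le\KL(\nu\|\mu)&=N\log\tfrac1\eta+\E[V(Y')-V(Y)]\\
&\le N\log\tfrac1\eta+(1-\eta)\big(V(u)-\E V(Y)\big).
\end{align*}
Since $V\ge0$ and $V(u)\le N$, the second claim follows. For the first, take $u=x^0$, divide by $1-\eta$, and let $\eta\to1$. This gives $V(x^c)\le\E V(Y)\le N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dom}}
\begin{proof}
Both Hessians are block diagonal, so we work in one block and omit its index. Let $Y\sim\mu_x$, and let $J$ be the Minkowski gauge of the open convex set $\cX-x$. Then $J(Y-x)<1$. Apply (F1) to $Y-x$ and to $x-Y$, which have the same covariance. We obtain
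\begin{align*}
\E J(x-Y)\le b,\qquad b:=(C\log(2\bar N))^2.
\end{align*}
By Markov's inequality, the open convex set $\mathcal A=\{w\in\cX:J(x-w)<2b\}$ has $\mu_x(\mathcal A)\ge1/2$.

For $w\in\mathcal A$, the point $u=x+(x-w)/(2b)$ belongs to $\cX$, and $x=(1-t)u+tw$ with $t=1/(1+2b)$. By \eqref{eq:hess},
\begin{align*}
\nabla^2V(w)\succeq\frac NR(1+2b)^{\gamma-2}\,\nabla^2H(x),\qquad\forall w\in\mathcal A.
\end{align*}
Hence (F4) gives
\begin{align*}
\Cov(Y\mid Y\in\mathcal A)\preceq\frac RN(1+2b)^{2-\gamma}\,\nabla^2H(x)^{-1}.
\end{align*}

It remains to remove the conditioning. Suppose a nonzero linear functional of $Y$ has variance $s^2$. By (F3), its density conditional on $Y\in\mathcal A$ is at most $2/s$. Among densities with this bound, the uniform density on an interval of length $s/2$ has the least variance, namely $s^2/48$. Therefore
\begin{align*}
\nabla^2\phi(x)^{-1}=\Cov(Y)\preceq48\Cov(Y\mid Y\in\mathcal A).
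\end{align*}
Choose $C_1$ so that $1+2b\le(C_1\log(2\bar N))^2$, and invert.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trace}}
\begin{proof}
Write $D=D_\phi(z,y)$. Let $\pi$ and $\nu$ be the images of $\mu_y$ and $\mu_z$ under the map $w\mapsto(\inn{e_j^*}{w})_{j\le k}$. Both are log-concave. By Lemma~\ref{lem:phi} and data processing,
\begin{align*}
\Cov(\pi)=I,\qquad\Cov(\nu)=\mathrm{diag}(\rho_1^2,\dots,\rho_k^2),\qquad\KL(\nu\|\pi)\le D.
\end{align*}
Let $e^{-U}$ be the density of $\pi$, let $w_0$ be its mean, and put $U_0=U(w_0)$. Jensen's inequality and the maximality of the Gaussian entropy give
\begin{align}
U_0\le\Ent(\pi)\le\tfrac k2\log(2\pi e).\label{eq:U0}
\end{align}
For $t\in(0,1)$, convexity gives $U(w_0+t(w-w_0))-U_0\le t(U(w)-U_0)$. Consequently
\begin{align*}
\int e^{-t(U-U_0)}\le t^{-k}e^{U_0}.
\end{align*}
The relative entropy of $\nu$ with respect to the probability density proportional to $e^{-tU}$ is nonnegative. It follows that
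\begin{align*}
\Ent(\nu)\le t\,\E_\nu[U-U_0]+U_0+k\log(1/t).
\end{align*}
Put $A=\Ent(\nu)-U_0$. Since $\E_\nu[U-U_0]=\KL(\nu\|\pi)+A$, we obtain
\begin{align*}
(1-t)A\le tD+k\log(1/t).
\end{align*}
Take $t=k/(2k+D)\le1/2$. Using $tD\le k$, $(1-t)^{-1}\le1+2t$ and $t\log(1/t)\le1/e$, we find
\begin{align*}
A\le3k+k\log(2+D/k).
\end{align*}
On the other hand, (F2) and \eqref{eq:U0} give $A\ge k\log\rho_k-Ck$. Hence $\rho_k\le C(1+D/k)$. Summing over $k$ proves the bound on $W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
The ball $\{w:\norm{w-y}_y\le1/2\}$ is contained in $\cX$. Let $w,w'$ be points of this ball that differ in one block. Assumption~\ref{as:smooth}, Lemma~\ref{lem:dom}, \eqref{eq:sc-up} and $a<\bar a$ give
\begin{align}
D_P(w',w)\le\Big(1+\frac{aBR}N\Big)D_\phi(w',w)\le\kappa\norm{w'-w}_y^2.\label{eq:block}
\end{align}

(i) Put $Q=\sum_i\norm{q_i}_y$ and $\pi_i=\norm{q_i}_y/Q$, omitting the zero blocks. Then $y+q=\sum_i\pi_i(y+q_i/\pi_i)$, and each $q_i/\pi_i$ has norm $Q$. Now use the convexity of $D_P(\cdot,y)$ and \eqref{eq:block}.

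(ii) Move from $y$ to $y+\lambda v$ one block at a time. All intermediate points lie in the ball. The block $v_i$ has mean zero and is independent of the preceding blocks. By \eqref{eq:block}, its move increases $P$ by at most $\kappa\lambda^2\,\E\norm{v_i}_y^2$ in expectation. Summing gives
\begin{align*}
\E D_P(y+\lambda v,y)=\E P(y+\lambda v)-P(y)\le\kappa\lambda^2S=\lambda^2\tau^2.
\end{align*}

(iii) We have $\sum_i\norm{tv_i}_y\le t\sqrt{nS}\le e^{-m}\le1/2$, so $y+tv\in\cX$. By (i),
\begin{align*}
0\le\tilde Z-Z=\frac{aD_f(y+tv,y)}t\le\frac{D_P(y+tv,y)}{t}\le\kappa tnS=\iota.&\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Let $\lambda=s/(16\tau^2)$, which is fixed before the fresh probe. Since $s\le\tau$, we have $\norm d_y=\lambda\sqrt S\le1/16$, so $y+d\in\cX$. The signs of $Z$ and $\tilde Z$ can differ only if $|Z|\le\iota$. Hence (F6) and \eqref{eq:acc} give
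\begin{align*}
\E\inn gd\le-\lambda\,(\E|Z|-2\iota)\le-\lambda s/4+2\lambda\iota.
\end{align*}
Moreover, $D_P(y+d,y)\le D_P(y+\lambda v,y)+D_P(y-\lambda v,y)$. By Lemma~\ref{lem:local}(ii),
\begin{align*}
\E P(y+d)-P(y)\le-\frac{\lambda s}4+2\lambda^2\tau^2+2\lambda\iota\le-\frac{s^2}{128\tau^2}+\frac{e^{-m}}8.&\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
Write $D=D_\phi(z,y)$. Since $S\ge N\ge n$, Step 1 gives
\begin{align}
x-y=\theta(y-z),\qquad\theta\sqrt S\le\frac\alpha\tau,\qquad\theta(n+2D)\le\frac{2\alpha}{\sqrt\kappa}.\label{eq:theta}
\end{align}
We also use $\alpha\le1/64$ and $m\ge2$. The assertions about the domains below do not rely on the iteration being accurate.

\emph{Descent step.} Put $q=x-y$. Applying \eqref{eq:sc-low} in each block gives
\begin{align*}
\sum_i\norm{2q_i}_y\le2\theta(n+2D)\le4\alpha/\sqrt\kappa.
\end{align*}
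Hence $y+2q\in\cX$. By Lemma~\ref{lem:local}(i) and convexity,
\begin{align*}
P(y+2q)\le P(y)+2\inn gq+16\alpha^2\le2P(x)-P(y)+16\alpha^2.
\end{align*}
The new point $x+d/2$ is the midpoint of $y+d$ and $y+2q$, so it lies in $\cX$. Since $s=\tau$, Lemma~\ref{lem:descent} gives
\begin{align*}
\E P(x+d/2)\le P(x)-\tfrac1{256}+8\alpha^2+e^{-m}.
\end{align*}
As $8\alpha^2\le1/512$ and $a,p$ are unchanged, this proves \eqref{eq:null}.

\emph{Momentum step: size of the dual move.} Let $\hat g=[\tilde Z]_Mv^*$ and $\zeta=-\theta(\hat g+p-\nabla\phi(y))$. The local norm of $\Lambda$ at $p$ is $\norm\cdot_z^*$. By \eqref{eq:sc-low} and \eqref{eq:dual},
\begin{align*}
\norm{p-\nabla\phi(y)}_z^*\le1+2D.
\end{align*}
Together with \eqref{eq:probe} and \eqref{eq:theta}, this gives $\norm\zeta_z^*\le1/4+2\alpha\le1/2$. Thus $p+\zeta$ lies in the domain of $\Lambda$. Let $z^+=\nabla\Lambda(p+\zeta)$. Since $D_\phi(u,z)=\phi(u)+\Lambda(p)-\inn pu$, inequality \eqref{eq:sc-up} yields
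\begin{align}
D_\phi(u,z^+)\le D_\phi(u,z)+\inn\zeta{z-u}+(\norm\zeta_z^*)^2.\label{eq:mirror}
\end{align}

\emph{The quadratic term.} Here $s=\hat\sigma\le\tau$. By \eqref{eq:acc}, $\sigma\le2s+4\iota\le3\tau$, and so
\begin{align*}
\E[\tilde Z]_M^2\le(\sigma+\iota)^2\le8s^2+50\iota^2.
\end{align*}
Using \eqref{eq:theta}, we obtain
\begin{align}
\E(\norm\zeta_z^*)^2\le\frac{2\alpha^2}{\tau^2}(8s^2+50\iota^2)+4\alpha\theta(1+2D)
\le\frac{s^2}{128\tau^2}+\frac{e^{-m}}4+\theta+\frac{\theta D}2.\label{eq:quad}
\end{align}

\emph{The truncation bias.} Let $b=g-\E\hat g=\E[(Z-[\tilde Z]_M)v^*]$. By (F6) and $\sigma\le3\tau$,
\begin{align*}
\E(|Z|-M)_+\le\int_M^\infty\frac{2t}M\,e^{-t^2/(18\tau^2)}\,dt=72\alpha\tau\,e^{-1/(288\alpha^2)}\le72\alpha\tau e^{-m}.
\end{align*}
Truncation is $1$-Lipschitz, so
\begin{align*}
\theta\norm b_z^*\le\frac\alpha\tau\big(72\alpha\tau e^{-m}+\iota\big)\le\frac{e^{-m}}{16}.
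\end{align*}
By \eqref{eq:sc-low}, $\norm{z-u}_z\le1+2D_\phi(u,z)\le2(1+\Phi)$. Therefore
\begin{align}
\theta\inn b{z-u}\le\tfrac18e^{-m}(1+\Phi).\label{eq:bias}
\end{align}

\emph{Coupling.} Since $p=\nabla\phi(z)$, the three-point identity gives
\begin{align}
\E\inn\zeta{z-u}=\theta\inn g{u-z}+\theta\inn b{z-u}+\theta\big(D_\phi(u,y)-D_\phi(u,z)-D\big).\label{eq:three}
\end{align}
The convexity of $P$ and of $P-\phi$ give, respectively,
\begin{align*}
P(y)+\theta\inn g{y-z}\le P(x),\qquad P(y)+\inn g{u-y}+D_\phi(u,y)\le P(u).
\end{align*}
Adding the first inequality to $\theta$ times the second yields
\begin{align}
(1+\theta)P(y)+\theta\inn g{u-z}+\theta D_\phi(u,y)\le P(x)+\theta P(u).\label{eq:couple}
\end{align}
Finally, $\phi\ge0$ implies $\Phi^+\le(1+\theta)P(y+d)+D_\phi(u,z^+)$. By Lemma~\ref{lem:descent},
\begin{align*}
\E\Phi^+\le(1+\theta)P(y)-\frac{s^2}{128\tau^2}+\frac{e^{-m}}4+\E D_\phi(u,z^+).
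\end{align*}
Substitute \eqref{eq:mirror}--\eqref{eq:couple}. The terms in $s^2$ cancel, and discarding $-\theta D_\phi(u,z)$ gives \eqref{eq:mom}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\eta=\eps/(100\Delta)$ and $\bar u=(1-\eta)u+\eta x^c$. By convexity and Lemma~\ref{lem:phi},
\begin{align*}
f(\bar u)-f^*\le\eps/50,\qquad\phi(\bar u)\le N\ell.
\end{align*}
We use the potential $\Phi$ associated with $\bar u$. Its initial value is
\begin{align*}
\Phi_0=a_0(f(x^c)-f^*)+\phi(\bar u)\le2N\ell^2.
\end{align*}
A momentum step multiplies $a$ by $1+\theta\le2$, and $a$ never exceeds $2\bar a$. Hence, on every run, the sums over the momentum steps satisfy
\begin{align}
\sum\theta a\le2\bar a,\qquad\sum\theta\le2\log\frac{2\bar a}{a_0}\le2\ell.\label{eq:sums}
\end{align}
It follows that
\begin{align}
\sum\theta\big(P(\bar u)+1\big)\le2\bar a\cdot\frac\eps{50}+2\ell(N\ell+1)\le8N\ell^2.\label{eq:budget}
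\end{align}

For the analysis, freeze the state when the algorithm stops, or just before the update of the first inaccurate iteration. Let $\Phi_k$ be the potential after $k$ iterations of this frozen process. For iteration $j$, define
\begin{align*}
(c_j,b_j)=\begin{cases}
\big(\frac12\theta D_\phi(z,y),\ \theta(P(\bar u)+1)\big)&\text{for a momentum step},\\
\big(\frac1{512},\ 0\big)&\text{for a descent step},\\
(0,0)&\text{if the state is frozen}.
\end{cases}
\end{align*}
Put
\begin{align*}
Y_k=1+\Phi_k+\sum_{j\le k}c_j+\Big(8N\ell^2-\sum_{j\le k}b_j\Big).
\end{align*}
The bracket is nonnegative by \eqref{eq:budget}. Each $Y_k$ depends on finitely many signs, so it is integrable. Condition first on the past and on Step 2, and apply Lemma~\ref{lem:key}. This gives $\E Y_{k+1}\le(1+e^{-m})\,\E Y_k$. Since $Y_0\le11N\ell^2$ and $Ke^{-m}\le1/20$, we get $\E Y_K\le12N\ell^2$.

An inaccurate iteration occurs with probability at most $2Ke^{-m/24}\le0.1$. By Markov's inequality, $Y_K>100N\ell^2$ with probability at most $0.12$. Thus, with probability at least $3/4$, all iterations are accurate and $Y_K\le100N\ell^2$. We work on this event.

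The number of descent steps is at most $512\cdot100N\ell^2$. By Step 1, Lemma~\ref{lem:trace} and \eqref{eq:sums}, the number of momentum steps is
\begin{align*}
\frac{\sqrt\kappa}\alpha\sum\theta W(y,z)\le64\sqrt{\kappa m}\;C_2\big(2N\ell+200N\ell^2\log(eN)\big).
\end{align*}
For a sufficiently large $C_3$, the total is less than $K$. The algorithm therefore stops because $a\ge\bar a$, and its output satisfies
\begin{align*}
f(x)-f^*\le Y_K/\bar a\le\eps.
\end{align*}

Every run uses at most $(m+1)K$ directional derivatives, or $(m+2)K$ function values. We have $\kappa=2+200\ell^2BR/\eps$. Each of $\ell$, $m$ and $\log(eN)$ is at most $C\log(2BN(R+\Delta)/\eps)$. Substituting into the definition of $K$ gives the stated bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:entropy}}
\begin{proof}
Work in the affine hull with one block, so that $N=k-1$ or $N=k^2-1$. Let $H$ be $L$ times the negative entropy, and let $x^0$ be the barycenter. The domain is bounded, so $f^*$ is finite. Joint convexity of the classical and quantum relative entropies gives $\gamma=1$. Every feasible $u$ satisfies $D_H(u,x^0)\le L\log k$. Invariance under permutations, or under unitary conjugation, gives $x^c=x^0$. Apply Theorem~\ref{thm:main} with $R=L\log k$.
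\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
For distinct indices $i_1,\dots,i_T$, define
\begin{align*}
f(x)=\frac1{12}\max_{\lambda\ge0,\ \sum_k\lambda_k=1}\Psi(x,\lambda),\qquad
\Psi(x,\lambda)=-\sum_{k=1}^T\Big(\frac{3k}N\lambda_k+(\lambda_k+\lambda_k^2)\,x_{i_k}\Big).
\end{align*}
This is a maximum of affine functions with a unique maximizer $\lambda$. Hence $f$ is convex and differentiable, with $\partial_{i_k}f=-(\lambda_k+\lambda_k^2)/12$. Its other partial derivatives vanish.

(i) Let $\lambda$ and $\lambda+\delta$ be the maximizers at $x$ and $x'$, and let $q_k=x'_{i_k}-x_{i_k}$. The optimality of $\lambda$ gives $\Psi(x,\lambda+\delta)\le\Psi(x,\lambda)-\sum_kx_{i_k}\delta_k^2$. Since $|\delta_k|\le1$, it follows that
\begin{align*}
12D_f(x',x)\le\sum_k\big(-x'_{i_k}\delta_k^2-(1+2\lambda_k)\delta_kq_k\big)
\le\sum_k\min\Big\{\frac{9q_k^2}{4x'_{i_k}},\,3|q_k|\Big\}.
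\end{align*}
Use the first bound when $x'_{i_k}\ge x_{i_k}/2$ and the second otherwise. In both cases the summand is at most $6q_k^2/\max\{x_{i_k},x'_{i_k}\}$. The second derivative of $t\log t$ is $1/t$, so
\begin{align*}
D_f(x',x)\le\sum_k\frac{q_k^2}{2\max\{x_{i_k},x'_{i_k}\}}\le D_H(x',x).
\end{align*}

The function $f$ takes values in $[-1,0]$ and is nonincreasing in each coordinate. Its infimum is approached by raising all $x_{i_k}$ from $1/N$ toward $1/T$, with the other coordinates fixed at $1/N$. These points satisfy $D_H(\cdot,x^0)\le\log N$. This proves (i), and it also shows that $f^*\le-1/(12T)$.

(ii) If $x_{i_T}=1/N$, the choice $\lambda_T=1$ gives
\begin{align}
f(x)\ge-\frac{3T+2}{12N}\ge-\frac1{24T}\ge f^*+\frac1{24T}.\label{eq:gap}
\end{align}
Suppose that $x_{i_j}=1/N$ for all $j\ge k$. For $j>k$ and every feasible $\lambda$,
\begin{align*}
\frac{\partial\Psi}{\partial\lambda_j}\le-\frac{3k+4}N<-\frac{3k+3}N\le\frac{\partial\Psi}{\partial\lambda_k}.
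\end{align*}
Hence the maximizer has $\lambda_j=0$ for all $j>k$, and it depends only on $x_{i_1},\dots,x_{i_{k-1}}$.

Choose the indices uniformly at random without replacement. Stage $k$ starts when stage $k-1$ ends, and it ends at its first query of the index $i_k$. We may tell the method when this happens. By induction and the preceding paragraph, only the coordinates $i_1,\dots,i_{k-1}$ can have moved during stage $k$. Until the stage ends, its answers reveal nothing about $i_k$ except that it differs from the indices queried in that stage.

At the start of stage $k$, the index $i_k$ is conditionally uniform on $N-k+1$ candidates. The stage therefore ends within $N/4$ queries with probability at most $(N/4)/(N-T)\le1/3$. To complete all $T$ stages with $NT/8$ queries, at least $T/2$ stages must be this short. By Markov's inequality, this has probability at most $2/3$. Otherwise the output has $x_{i_T}=1/N$, and \eqref{eq:gap} applies. Averaging over the indices gives a fixed instance satisfying (ii).
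\end{proof}

\end{document}
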